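# McShane Critics Can Learn the Wrong Sign: Sharp Rates for Predictable Wasserstein Tests in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictable Wasserstein test fits a one-Lipschitz critic to earlier observations and scores it on the next pair. On $[0,1]^d$ with $d\ge3$, the existing guarantee for the exact transport critic is informative when $W_1(P,Q)\gg n^{-1/d}$. We show that this threshold cannot be lowered if the critic is refitted after every pair and extended off the sample by the McShane formula, the Whitney formula, or a convex combination of the two. For each large horizon $n$, we construct laws at distance of order $n^{-1/d}$ under which, with probability tending to one, the critic's population drift is negative at every time from $\sqrt n$ to $n$. The one-sided studentized test then has vanishing power, and the level-$\alpha$ half-normal e-process rejects by time $n$ with probability at most $\alpha+o(1)$. Other one-Lipschitz critics do polynomially better. At a known separation $\epsilon$, the best worst-case expected drift from $r$ pairs has order $\min(\epsilon,r\epsilon^{d+1})$. The optimal separation rate of the studentized statistic is $n^{-3/(2d+2)}$ with fixed positive jitter. Without perturbations, it attains the minimax rate $n^{-3/(2d)}$.

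## 1 Introduction

A function trained to separate two samples is useful for testing if it also separates new observations. With little training data, one expects this out-of-sample separation to be small. A small positive separation can still suffice, because a test adds it up over many observations. Its sign therefore matters well before the function has been learned accurately.

Let $P,Q$ be laws on $[0,1]^d$, $d\ge3$, with Euclidean distance, and recall that $W_1(P,Q)=\sup_{\mathrm{Lip}(f)\le1}(P-Q)f$. Anonymous (2027), called the source paper below, trains a critic $f_i$ before pair $i$ arrives and accumulates the scores $f_i(X_i)-f_i(Y_i)$, with added noise. Power is governed by the *drift* $m_i=(P-Q)f_i$. For an exact empirical maximizer, the source paper proves

$$0\le W_1(P,Q)-m_i\le2\{W_1(\widehat P_i,P)+W_1(\widehat Q_i,Q)\},\tag{1}$$

where $\widehat P_i,\widehat Q_i$ are the training measures. With $i-1$ training pairs, the right side has mean $O(i^{-1/d})$ (Dudley, 1969; Fournier and Guillin, 2015). Detection needs only a drift larger than $n^{-1/2}$, so (1) leaves room for a large improvement. We determine how much of that improvement is possible.

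Predictable witnesses also underlie testing by betting (Shekhar and Ramdas, 2024) and the martingale kernel test (Chatterjee and Ramdas, 2026). For arbitrary tests, Do Ba et al. (2011) showed that detecting $W_1\ge\epsilon$ requires order $\epsilon^{-2d/3}$ observations, and matched this up to logarithms for $d\ge6$. Recent work treats private Wasserstein tests (Lee et al., 2026), sliced tests (Tran and Schreuder, 2026), and power guarantees for permutation tests (Maillard and Saumard, 2026). Lower bounds for estimating $W_1$ (Niles-Weed and Rigollet, 2022; Kato and Wang, 2026) concern the value of the distance and do not determine the sign of a critic's drift.

Our arguments use several earlier ideas. Worse-than-chance generalization is known as anti-learning (Kowalczyk and Chapelle, 2005), and Fatras et al. (2021) observed that a debiased minibatch transport loss can be negative. The triangular kernel is not positive definite in the plane, and the alternating grid that shows this is a classical example in geostatistics (see Armstrong and Jabin, 1981). Our upper bounds combine a multiscale reduction, as in Do Ba et al., with the analysis of majority-vote classifiers by Gerber et al. (2023).

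Our main contribution is an alternative on which the source paper's McShane critic has negative drift throughout the interval $[\sqrt n,n]$. A failure at one sample size would say little about a test that can stop earlier. We therefore combine many probability scales so that the harmful ones dominate at every time in this interval. We also find the best drift available to any one-Lipschitz learner, and show that fixed jitter has a separate polynomial cost. Table 1 collects the rates.

**Table 1.** Worst-case rates for the one-sided studentized statistic on $[0,1]^d$, $d\ge3$.

| Critic | Perturbations | Separation | Pairs needed at distance $\epsilon$ |
|---|---|---|---|
| Exact, as in Section 2.2 | Any bounded scales | $n^{-1/d}$ | $\epsilon^{-d}$ |
| Best predictable | Fixed positive jitter | $n^{-3/(2d+2)}$ | $\epsilon^{-2(d+1)/3}$ |
| Best predictable, with level control | None | $n^{-3/(2d)}$ | $\epsilon^{-2d/3}$ |

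Section 2 defines the tests, Section 3 states the results, Section 4 builds the alternative, and Section 5 discusses its scope. All proofs are in the appendix.

## 2 Scores and Critics

### 2.1 Predictable scores and two tests

Fix $d\ge3$. The streams $X_i\sim P$ and $Y_i\sim Q$ are i.i.d. and mutually independent. A *predictable critic* $f_i$ is a one-Lipschitz function chosen measurably from the information $\mathcal G_{i-1}$ available before pair $i$, which may include independent training randomness. As in the source paper's default procedure, put

$$\xi_i=f_i(X_i)-f_i(Y_i)+\tau_iR_i|X_i-Y_i|+\rho_iE_i,\qquad S_n=\sum_{i\le n}\xi_i,\qquad V_n=\sum_{i\le n}\xi_i^2.\tag{2}$$

Here $R_i,E_i$ are independent fair signs. The scales $\tau_i,\rho_i\ge0$ are deterministic and bounded, so the scores are bounded. The term $\rho_iE_i$ is the *jitter*.

The fixed-horizon test rejects for large $T_n=S_n/\sqrt{V_n}$, with $0/0=0$. For monitoring, fix $\eta>0$, write $A_n=(\eta^{-2}+V_n)^{1/2}$, and set

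$$E_n^+(\eta)=\frac{\sqrt{2/\pi}}{\eta}\int_0^\infty e^{\lambda S_n-\lambda^2A_n^2/2}\,d\lambda=\frac{2}{\eta A_n}e^{S_n^2/(2A_n^2)}\,\Phi(S_n/A_n).\tag{3}$$

If $P=Q$, this is a nonnegative supermartingale starting at one, for any predictable critics (source paper, Theorem 3.3, following de la Peña et al., 2004). Let $E_n^+$ be an average over a fixed finite set of values of $\eta$. The monitored test rejects when $E_n^+\ge1/\alpha$.

### 2.2 Exact critics

Let $Z$ be the set of training points, and let $u$ be any one-Lipschitz maximizer of $\sum_{j\le r}\{u(X_j)-u(Y_j)\}$. The McShane and Whitney extensions of its fitted values are

$$f^+(x)=\min_{z\in Z}\{u(z)+|x-z|\},\qquad f^-(x)=\max_{z\in Z}\{u(z)-|x-z|\}.$$

An *exact critic* is any convex combination of $f^+$ and $f^-$, up to an additive constant. Lemma D.2 of the source paper constructs $f^+$, and the midpoint treats the two samples symmetrically.

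An *exact rule* sets $f_1=0$ and takes each later $f_i$ to be an exact critic for the first $i-1$ pairs. It may select the maximizer and the convex weight in any predictable way.

Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $d$, the bound on the scales, and $\eta$.

## 3 Negative Drift and Detection Rates

### 3.1 A lower bound for exact critics

**Theorem 3.1.** *There is $c>0$, depending only on $d\ge3$, with the following property. For every exact rule, all bounded scales, every choice of $E^+$, and every $\alpha\in(0,1)$, there are laws $P_n,Q_n$ on $[0,1]^d$ with $W_1(P_n,Q_n)\ge cn^{-1/d}$ under which, as $n\to\infty$:*

*(i) with probability tending to one,*
$$m_i\le-c\,\frac in\,W_1(P_n,Q_n)\quad\text{for all }\sqrt n\le i\le n;$$

*(ii) $T_n\to-\infty$ in probability;*

*(iii) $\limsup_n\mathbb P\{\max_{i\le n}E_i^+\ge1/\alpha\}\le\alpha$.*

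*Conversely, under any laws with $n^{1/d}W_1(P_n,Q_n)\to\infty$, both $T_n$ and $E_n^+$ tend to $+\infty$ in probability.*

The converse follows directly from (1). Parts (i)–(iii) show that no sharper analysis can improve the resulting rate. They allow $\tau_i=\rho_i=0$, so removing the noise does not help. Orienting the critic by its training objective does not help either, since that objective is already maximal.

### 3.2 The largest learnable drift

**Theorem 3.2.** *For $d\ge3$, $r\ge1$, and $0<\epsilon\le1/2$,*

$$c\min(\epsilon,r\epsilon^{d+1})\le\sup_{\widehat f}\ \inf_{W_1(P,Q)\ge\epsilon}\mathbb E(P-Q)\widehat f\le C\min(\epsilon,r\epsilon^{d+1}).$$

*The supremum is over randomized learners that receive $\epsilon$ and $r$ pairs and return a one-Lipschitz function.*

Thus, at the separation in Theorem 3.1, another learner recovers a positive fraction of $W_1(P,Q)$ in expectation. Neither the Lipschitz constraint nor a lack of information forces the wrong sign.

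### 3.3 The cost of jitter

A sequence of rules, possibly depending on the horizon, *detects* $\epsilon_n$ if $\inf_{W_1(P,Q)\ge\epsilon_n}\mathbb P(T_n>t)\to1$ for every $t$.

**Theorem 3.3.** *Let $d\ge3$ and $\epsilon_n\to0$.*

*(i) For fixed $\rho_i=\rho>0$ and bounded $\tau_i$, some predictable rule detects $\epsilon_n$ if and only if $n^{3/(2d+2)}\epsilon_n\to\infty$.*

*(ii) For $\tau_i=\rho_i=0$, some predictable rule detects $\epsilon_n$ whenever $n^{3/(2d)}\epsilon_n\to\infty$.*

*In both cases the rule can be chosen to train once, without knowing $\epsilon_n$, and to satisfy $\mathbb P(T_n\ge t)\le e^{-t^2/2}$ for all $t>0$ under every null.*

Part (ii) is optimal among all tests. No test with both error probabilities at most $1/3$ separates $P=Q$ from $W_1(P,Q)>\epsilon$ using $o(\epsilon^{-2d/3})$ observations (Do Ba et al., 2011, Theorem 16 of the arXiv version).

The proof of part (i) also gives $E_n^+\to\infty$ in probability when $W_1(P,Q)\ge Cn^{-3/(2d+2)}\sqrt{\log n}$. The polynomial improvement over exact critics therefore holds for the monitored test as well.

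## 4 Construction: Chessboards Inside Walls

We build the laws in convenient units and then shrink them into the unit cube.

### 4.1 One cell

A *cell* is a translate of $[0,16]^d$. Its *cavity* is $(1,15)^2\times(7,9)^{d-2}$, and its *wall* $\Omega$ is the rest of the cell. The cavity contains a *board* of 64 sites

$$(3+\sqrt2\,j,\ 3+\sqrt2\,k,\ 8,\dots,8),\qquad0\le j,k\le7,$$

colored white and black by the parity of $j+k$. Every site is at distance exactly one from the wall. Let $U$, $p$, $q$ be the uniform laws on the wall, the white sites, and the black sites. Fix a tiling of the board by dominoes. It shows that $|(p-q)f|\le\sqrt2$ for every one-Lipschitz $f$.

The two populations will share the wall and occupy opposite colors. To see the mechanism, suppose that training points fill the wall and all have fitted value zero. Suppose also that the board holds a single training point, a $Y$ at site $x$. Its fitted value is then $-1$, so on the board

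$$f^+(y)=\min(1,-1+|x-y|)=1-K(x,y),\qquad K(x,y)=(2-|x-y|)_+.$$

The critic is lowered at $x$, as it should be. It is also lowered at the $\deg(x)$ adjacent sites, which belong to the other population. The resulting contrast between the $X$ color and the $Y$ color is $-\chi(x)$, where

$$\chi(x)=\frac{(2-\sqrt2)\deg(x)-2}{32}.$$

The board has 112 edges, so the mean of $\chi$ over either color is

$$\kappa=\frac{10-7\sqrt2}{64}>0.\tag{4}$$

On average, one correctly labeled observation moves the critic in the wrong direction.

### 4.2 Many scales

This mechanism needs many wall observations and few board observations, so a given cell uses it only for a limited time. We arrange for different cells to be in that regime at different times.

For $0\le k\le J$, let the *block* $B_k=z_k+[0,16\cdot2^k]^d$ consist of $N_k=2^{kd}$ cells. Place $z_k$ at angle $1/(J-k+1)$ on a circle of radius $R=C_02^J$, with $C_0$ chosen in Lemma A.2. Give each cell $a$ of $B_k$ the mass

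$$w_a=w_k=\frac{2^{-kb}}{\sum_{l\le J}2^{l(d-b)}},\qquad b=\frac d2+\zeta,\qquad0<\zeta\le\frac18.$$

For signs $\sigma_a=\pm1$, put $\mu_a=\sigma_a(p_a-q_a)$. For a small $\omega>0$, define

$$\pi=\sum_aw_a\Big\{(1-\omega)U_a+\omega\frac{p_a+q_a}2\Big\},\qquad P_\sigma=\pi+\frac\omega2\sum_aw_a\mu_a,\qquad Q_\sigma=\pi-\frac\omega2\sum_aw_a\mu_a.\tag{5}$$

Distinct sites are at least $\sqrt2$ apart, so transport along dominoes is optimal and $W_1(P_\sigma,Q_\sigma)=\sqrt2\,\omega$.

After $r$ pairs, each sample puts an expected $\gamma_k=r\omega w_k$ points on each board of $B_k$. Call a cell *revealed* if its board contains a training point. Put $\gamma_*=\kappa/12$.

**Proposition 4.1.** *For each $\gamma_-\in(0,\gamma_*)$ there are $\omega,c,C>0$, depending only on $d$ and $\gamma_-$, such that the following holds for all $J,\zeta,\sigma,r$. If $\gamma_-\le\gamma_k\le\gamma_*$, then with probability at least $1-C\exp(-cN_k^{1/3})$, every exact critic $f$ trained on $r$ pairs satisfies*

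$$\sum_{a\subset B_k\ \mathrm{revealed}}\mu_af\le-\frac\kappa2\gamma_kN_k.\tag{6}$$

The revealed cells of such a block contribute at most $-\kappa N_k\gamma_k^2/2$ to $r\,m_{r+1}$. Since $b$ is just above $d/2$, the quantities $N_k\gamma_k^2$ decay slowly in $k$. Many blocks then contribute comparable negative terms, and together they outweigh the remaining blocks.

## 5 Concluding Remarks

For $d\ge3$, the exact critics of Section 2.2 need order $\epsilon^{-d}$ pairs in the worst case, under both of the source paper's tests. For the studentized test, changing the learner lowers the exponent to $2(d+1)/3$, and also removing the perturbations lowers it to $2d/3$.

Theorem 3.1 is a statement about rates. Its alternatives depend on $n$, and its constants are too small to predict behavior at ordinary sample sizes. It does not cover other extensions of the fitted values, or two-sided tests, which would detect the negative drift in this example. We do not know whether some other extension of an exact maximizer attains the drift in Theorem 3.2.

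## A Concentration and Wall Lemmas

In Sections A and B, fix $\sigma$, a training size $r$, and a block $B=B_k$. Let $z$ be its corner $z_k$, $N$ its number of cells, and $D=D_k=16\sqrt d\,N^{1/d}$ its diameter. Put $M=rw_k$. For a set $A$, let $\Delta(A)$ be the number of $X$ points in $A$ minus the number of $Y$ points.

For a signed measure of total mass zero, write $\|\nu\|=\sup_{\mathrm{Lip}(f)\le1}\nu f$. Define

$$\nu=\sum_{X_j\in B}(\delta_{X_j}-\delta_z)-\sum_{Y_j\in B}(\delta_{Y_j}-\delta_z),\qquad O(f)=\sum_{a\subset B}\operatorname{osc}_{\Omega_a}f,$$

$$\Psi=\sup_{\mathrm{Lip}(f)\le1}\{\nu f+O(f)\}-\|\nu\|,$$

where osc is the maximum minus the minimum.

**Lemma A.1.** *Suppose that deleting an observation changes a statistic $F$ by at most $h$ if the observation lies in $B$, and leaves $F$ unchanged otherwise. Then*

$$\mathbb P(|F-\mathbb EF|\ge t)\le2\exp\{-t^2/(4h^2MN+2ht)\}.$$

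*Proof.* Let $F^{(j)}$ be the value after deleting observation $j$. The $j$th Doob increment of $F$ equals that of $F-F^{(j)}$. It is therefore bounded by $2h$, and its conditional variance is at most $h^2$ times the probability that observation $j$ lies in $B$. These probabilities sum to $2MN$.

Freedman's (1975) inequality bounds each tail by $\exp\{-t^2/(2v+2Lt/3)\}$ for a martingale with increments bounded by $L$ and total conditional variance at most $v$. This gives the claim. □

**Lemma A.2.** *For $C_0$ large enough, depending only on $d$, the blocks are disjoint and lie in a ball of radius $2R$. Moreover, every maximizer $u$ for the whole training sample satisfies*

$$O(u)\le\Psi+2D|\Delta(B)|.$$

*Proof.* **Step 1: geometry.** Put $j_l=J-l+2$. Since $D_l=64\sqrt d\,R2^{-j_l}/C_0$, we can choose $C_0$ so that $4D_l\le Rj_l^{-8}/576$ for all $l$.

For $l\ne k$, the angles give $|z_l-z_k|\ge(R/2)\max(j_k^{-2},j_l^{-2})$. If $e$ is the inward unit normal of the circle at $z$, then

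$$(z_l-z)\cdot e=\frac{|z_l-z|^2}{2R}\ge\frac R8\max(j_k^{-4},j_l^{-4}).$$

Hence $(x-z)\cdot e\ge h:=Rj_k^{-4}/16>D$ for every $x$ in another block. This proves disjointness, and $D_l\le R/2$ gives the enclosing ball.

Let $x,y$ lie in other blocks. Reflecting $y$ in the hyperplane through $z$ orthogonal to $e$ gives $(|x-z|+|y-z|)^2\ge|x-y|^2+4h^2$. All three distances are at most $3R$, so

$$|x-z|+|y-z|-|x-y|\ge\frac{4h^2}{9R}\ge4D.\tag{7}$$

**Step 2: replacement on one block.** Let $t_-=\sup_x\{u(x)-|x-z|\}$ and $t_+=\inf_x\{u(x)+|x-z|\}$, with $x$ ranging over the other blocks. Then $t_-\le u(z)\le t_+$, and (7) gives $t_+-t_-\ge4D$. Choose $t\in[t_-+2D,t_+-2D]$ with $|t-u(z)|\le2D$.

Let $f$ attain $\|\nu\|$, with $f(z)=0$. For $y\in B$ and $x$ in another block,

$$|t+f(y)-u(x)|\le|x-z|-D\le|x-y|.$$

The function equal to $t+f$ on $B$ and to $u$ on the other blocks is thus one-Lipschitz, and it extends to the whole space. Optimality of $u$ gives

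$$\|\nu\|+t\Delta(B)\le\nu u+u(z)\Delta(B).$$

Therefore $\|\nu\|-\nu u\le2D|\Delta(B)|$. By the definition of $\Psi$, we have $O(u)\le\Psi+\|\nu\|-\nu u$. □

**Lemma A.3.** *For each $\delta>0$ there is $M_0=M_0(d,\delta)$ such that $\mathbb E\Psi\le\delta N$ whenever $M\ge M_0$ and $\omega M\le1$.*

*Proof.* In this proof, constants may depend on $\delta$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $N$. Put $M'=\lceil M\rceil$ and $s=M^{7/12}\ge1$. Since $\nu f\le\|\nu\|$,

$$s\Psi\le\sup_f\{\nu f+sO(f)\}-\|\nu\|.\tag{8}$$

**Step 1: equalize the cell counts.** Realize the wall points of each sample in each cell as an initial segment of an independent i.i.d. uniform sequence. Let $\nu^\circ$ be the signed counting measure that uses the first $M'$ points of every sequence. The expected number of points that must be added or deleted, including all board points, is at most $CN\sqrt M$. Moving each of them to the corner $z_a$ of its cell gives

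$$\mathbb E\|\nu-\nu^\circ\|\le CN\sqrt M+\mathbb E\Big\|\sum_{a\subset B}\Delta(a)(\delta_{z_a}-\delta_z)\Big\|.$$

Route the last measure through the corners of successively larger dyadic cubes. A cube $A$ of $2^{jd}$ cells has $P_\sigma(A)=Q_\sigma(A)$, so $\mathbb E|\Delta(A)|\le(2M2^{jd})^{1/2}$. The expected routing cost is at most

$$C\sum_{j\ge0}2^j\,N2^{-jd}\,(M2^{jd})^{1/2}\le CN\sqrt M,$$

because $d\ge3$. Replacing $\nu$ by $\nu^\circ$ therefore changes the mean of the right side of (8) by $o(s)N$.

**Step 2: linearize the oscillation.** For a smooth vector field $v$ with compact support in the interior of $\Omega$, define the zero-mass measure $g_v=-(\operatorname{div}v)U$. This interior is connected and dense in $\Omega$. Every nonconstant continuous $f$ on $\Omega$ therefore has $g_vf>16\sqrt d$ for some $v$.

Modulo constants, the one-Lipschitz functions with oscillation at least $\delta/2$ form a compact set in the supremum norm. Hence there is a finite family $\mathcal V$ of fields, containing zero, such that

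$$\operatorname{osc}_\Omega f\le\delta/2+\max_{v\in\mathcal V}g_vf\quad\text{for all one-Lipschitz }f.$$

For $v\in\mathcal V^N$, place one field in each cell and let $g_v$ be the sum of the corresponding measures. Then

$$\sup_f\{\nu^\circ f+sO(f)\}\le s\delta N/2+\max_{v\in\mathcal V^N}\|\nu^\circ+sg_v\|.$$

Each norm on the right is a function of $2M'N$ independent points, and changes by at most $16\sqrt d$ when one point moves within its cell. The bounded-differences inequality and the sub-Gaussian maximal inequality give

$$\mathbb E\max_v\|\nu^\circ+sg_v\|\le\max_v\mathbb E\|\nu^\circ+sg_v\|+CN\sqrt M.$$

It remains to prove, uniformly in $v\in\mathcal V^N$, that

$$\mathbb E\|\nu^\circ+sg_v\|\le\mathbb E\|\nu^\circ\|+o(s)N.\tag{9}$$

**Step 3: opposite shifts.** Put $t=s/M'$, and obtain $\nu_\pm$ from $\nu^\circ$ by moving each $X$ point $x$ to $x\pm tv(x)$. By duality, $\|\nu^\circ\|$ is the cost of an optimal matching. Let $y_j$ be its displacement vectors. Use the same matching for $\nu_\pm$, together with the inequality

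$$|y+w|+|y-w|\le2(|y|^2+|w|^2)^{1/2}\le2|y|+|w|^2/|y|.$$

(Kato and Wang, 2026, use a related cancellation of linear terms.) This gives

$$\|\nu_+\|+\|\nu_-\|\le2\|\nu^\circ\|+Ct^2\sum_j|y_j|^{-1}.$$

A given $X$ point has a $Y$ point within distance $h$ with probability at most $CMh^d$. Hence $\mathbb E|y_j|^{-1}\le CM^{1/d}$, and the last term has mean at most $CNs^2M^{1/d-1}\le CNsM^{-1/12}$.

**Step 4: replace a shift by its mean.** For small $t$, the map $x\mapsto x\pm tv(x)$ is a diffeomorphism that maps the wall onto itself. It sends $U$ to a law with density $1\mp t\operatorname{div}v+O(t^2)$ with respect to $U$. Independently for each $X$ point, couple it to a point $X'$ with this law so that $\mathbb P(X'\ne X)\le Ct$.

In one cell, put $\Gamma=\sum_{j\le M'}(\delta_{X_j'}-\delta_{X_j})$. Its expected total variation is at most $Cs$, and $\|\mathbb E\Gamma\mp sg_v\|\le Cs^2/M$. Partition the cell into cubes $A$ of side comparable to $h=s^{-1/(d+2)}$. Then $\sum_A\operatorname{Var}\Gamma(A)\le Cs$. Moving mass to the cube centers and applying Cauchy–Schwarz yields

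$$\mathbb E\|\Gamma-\mathbb E\Gamma\|\le Chs+Ch^{-d/2}\sqrt s=o(s).$$

Adding these measures to $\nu^\circ$ in all cells produces a measure with the law of $\nu_\pm$. Consequently,

$$\mathbb E\|\nu^\circ\pm sg_v\|\le\mathbb E\|\nu_\pm\|+o(s)N.$$

The left side is the same for both signs, since $\nu^\circ$ and $-\nu^\circ$ have the same law. Averaging over the signs and using Step 3 proves (9). Thus $\mathbb E\Psi\le\{\delta/2+o(1)\}N$. □

## B Proof of the Block Estimate

*Proof of Proposition 4.1.* Write $\gamma=\gamma_k$ and put $\delta=\kappa\gamma_-/28$. Since $M=\gamma/\omega$, a small fixed $\omega$ makes $M$ as large as we need, while $M\le1/\omega$ stays bounded. Call an event *typical* if its probability is at least $1-C\exp(-cN^{1/3})$.

**Step 1: most walls are pinned.** Say that a maximizer $u$ *pins* cell $a$ if $\operatorname{osc}_{\Omega_a}u\le\delta$ and the training points in $\Omega_a$ form a $\delta$-net of $\Omega_a$.

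Apply Lemma A.3 with $\delta^2/8$. Then apply Lemma A.1, with $h=2D$, to $\Psi$ and to $2D\Delta(B)$. Since $N/D^2\ge cN^{1/3}$, it is typical that

$$\Psi+2D|\Delta(B)|\le\delta^2N/2.$$

By Lemma A.2, every maximizer then has oscillation greater than $\delta$ on at most $\delta N/2$ walls.

For large $M$, each wall fails the net condition with probability at most $\delta/4$. By Lemma A.1, typically at most $\delta N/2$ walls fail it. Thus it is typical that every maximizer pins all but $\delta N$ cells.

**Step 2: a pinned cell with one board point.** Let $x$ be that point, and let $u_a$ be any value of $u$ on the wall. Define

$$\overline u(y)=\min_{z'\in Z\setminus\{x\}}\{u(z')+|y-z'|\},\qquad\underline u(y)=\max_{z'\in Z\setminus\{x\}}\{u(z')-|y-z'|\}.$$

Let $y$ be a site of this board. Every $z'\in Z\setminus\{x\}$ lies outside the cavity, so the segment from $y$ to $z'$ meets the wall at some point $z''$. Hence

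$$u(z')+|y-z'|\ge u(z'')+|y-z''|\ge u_a+1-\delta.$$

The net condition supplies a wall observation within distance $1+\delta$ of $y$. These facts and their counterparts for $-u$ give

$$|\overline u(y)-u_a-1|\le2\delta,\qquad|\underline u(y)-u_a+1|\le2\delta.$$

Suppose that $x$ is a $Y$ point. Optimality forces $u(x)=\underline u(x)$, since otherwise this one fitted value could be lowered. Therefore $f^-=\underline u$ and $f^+(y)=\min\{\overline u(y),\underline u(x)+|x-y|\}$. On the board, up to errors of at most $2\delta$, these equal $u_a-1$ and $u_a+1-K(x,y)$.

If $x$ is an $X$ point, the same argument gives $u_a+1$ for $f^+$ and $u_a-1+K(x,y)$ for $f^-$. The measure $\mu_a$ is the uniform law on the $X$ color minus that on the $Y$ color. Hence

$$\mu_af^+\le-\chi(x)\mathbf 1\{x\text{ is a }Y\}+4\delta,\qquad\mu_af^-\le-\chi(x)\mathbf 1\{x\text{ is an }X\}+4\delta.\tag{10}$$

**Step 3: sum over cells.** Define

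$$F=-\sum_a\chi(x_a)+\sqrt2\,\#\{\text{boards in }B\text{ with at least two points}\},$$

where the sum runs over boards in $B$ whose only point is a $Y$, located at $x_a$. We have $|\mu_af^+|\le\sqrt2$ and $\sqrt2+|\chi|\le2$. So Step 1 and (10) typically give

$$\sum_{a\subset B\ \mathrm{revealed}}\mu_af^+\le F+6\delta N.$$

A board holds exactly one $Y$ and no $X$ with probability $\gamma(1-\gamma/r)^{2r-1}\ge\gamma(1-2\gamma)$. It holds at least two points with probability at most $2\gamma^2$. By (4),

$$\mathbb EF\le N\gamma(-\kappa+3\gamma)\le-\tfrac34\kappa\gamma N.$$

By Lemma A.1 with $h=2$, typically $F\le\mathbb EF+\delta N$. Since $7\delta\le\kappa\gamma/4$, this proves (6) for $f^+$. Exchanging $X$ and $Y$ in $F$ proves it for $f^-$, and linearity covers convex combinations. □

## C Proof of the Lower Bound for Exact Critics

*Proof of Theorem 3.1.* **Step 1: parameters.** Write $\varrho=2^{-2\zeta}$. Choose $\zeta\le1/8$, and then an integer $L\ge1$, so that

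$$\frac{\kappa}{4(1-\varrho)}\ge1+\frac{2^{d+1}}{\gamma_*},\qquad5\varrho^L\le\frac\kappa4.\tag{11}$$

Take $\omega$ from Proposition 4.1 with $\gamma_-=2^{-dL}\gamma_*$. These choices depend only on $d$.

Let $J\ge L$ be the smallest integer for which $\gamma_{J-L}\le\gamma_*$ at training size $n$. Then $2^{Jd}\asymp n$. Shrink the construction by $\ell=1/(4R)\asymp n^{-1/d}$ and translate it into $[0,1]^d$. This multiplies distances and critic values by $\ell$, so $W_1(P_\sigma,Q_\sigma)=\sqrt2\,\omega\ell$.

Let $r_0=\lceil\sqrt n\rceil-1$ and $r_0\le r\le n$. Let $k_0=k_0(r)$ be the first $k$ with $\gamma_k\le\gamma_*$. Since $\gamma_0\ge c2^{\zeta J}$, for large $n$ we have $1\le k_0\le J-L$ and $\gamma_{k_0}>2^{-d}\gamma_*$. Put $t=t(r)=N_{k_0}\gamma_{k_0}^2$. The definitions give

$$t\asymp N_{k_0}\asymp n(r/n)^{d/b}\ge cn^{\zeta/b},\qquad N_k\gamma_k^2=t\varrho^{k-k_0},\qquad\sum_{k<k_0}N_k\gamma_k\le\frac{2^dt}{\gamma_*}.\tag{12}$$

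The last bound holds because $N_k\gamma_k$ grows by the factor $2^{d-b}\ge2$ at each step. In particular,

$$\sum_kN_k\gamma_k\min(1,\gamma_k)\le Ct.\tag{13}$$

**Step 2: couple the alternative to a null stream.** Draw $\widetilde X_1,\widetilde Y_1,\widetilde X_2,\dots$ independently from $\pi$. Let the first point on board $a$ determine its sign: $\sigma_a=1$ if that point is a white $\widetilde X$ or a black $\widetilde Y$, and $\sigma_a=-1$ otherwise. Move each later point on that board to its domino partner whenever its color disagrees with $\sigma_a$. Call the resulting stream $(X_i,Y_i)$.

The original colors are fair coins, independent of the cells, wall locations, and dominoes. Hence $\sigma$ is uniform, and given $\sigma$, the new streams are independent and i.i.d. from $P_\sigma,Q_\sigma$.

Run the exact rule on the new stream. Let $\widetilde{\mathcal G}_i$ be $\mathcal G_i$ enlarged by the first $i$ original pairs. Let $\widetilde\xi_i$ be the score (2) of the original pair, computed with the same critic and auxiliary signs. These are null scores of a predictable critic. They are conditionally centered, and their process $\widetilde E_i^+$ is a supermartingale.

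Let $I_i$ indicate that some point of pair $i$ falls on a board that already holds an earlier point. Only such points can move, so

$$|\xi_i-\widetilde\xi_i|\le C\ell I_i.\tag{14}$$

Given $\widetilde{\mathcal G}_r$, the signs of the unrevealed cells are independent and fair. Therefore

$$\overline m_{r+1}:=\mathbb E(\xi_{r+1}\mid\widetilde{\mathcal G}_r)=\frac1r\sum_k\gamma_k\sum_{a\subset B_k\ \mathrm{revealed}}\mu_af_{r+1}.$$

**Step 3: sum over scales.** Let $\mathcal E_r\in\widetilde{\mathcal G}_r$ be the event that:

- the rescaled bound (6) holds for $f_{r+1}$ in every block with $k_0\le k<k_0+L$;
- every block with $k\ge k_0$ has at most $3\gamma_kN_k$ revealed cells.

A block with $k\ge k_0$ has an expected $2\gamma_kN_k\ge ct$ board points. Proposition 4.1, Chernoff's bound, and (12) show that all the events $\mathcal E_r$, $r_0\le r\le n$, hold together with probability tending to one.

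On $\mathcal E_r$, use $|\mu_af_{r+1}|\le\sqrt2\,\ell$ in the remaining blocks. By (11) and (12),

$$r\,\overline m_{r+1}\le\ell t\left\{\frac{\sqrt2\,2^d}{\gamma_*}-\frac{(\kappa/2)(1-\varrho^L)-3\sqrt2\,\varrho^L}{1-\varrho}\right\}\le-\ell t.\tag{15}$$

On the same event, (13) and $\omega w_k\le\min(1,\gamma_k)$ give

$$r\,\mathbb P(I_{r+1}=1\mid\widetilde{\mathcal G}_r)\le2r\omega\sum_{a\ \mathrm{revealed}}w_a+r\omega^2\sum_aw_a^2\le Ct.\tag{16}$$

**Step 4: the population drift.** Given $\widetilde{\mathcal G}_r$, the quantity $r(m_{r+1}-\overline m_{r+1})/\ell$ is a weighted sum of the unrevealed signs. Its squared weights sum to at most

$$2\sum_kN_k\gamma_k^2\le Ct\varrho^{-k_0}\le Ct^{4/3}.$$

By Hoeffding's inequality, it exceeds $t/2$ with probability at most $\exp(-ct^{2/3})$. Since $d/b<2$, (12) gives $t\ge cr^2/n$. A union bound and (15) now show that, with probability tending to one,

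$$m_{r+1}\le-\frac{\ell t}{2r}\le-c\ell\,\frac rn\qquad\text{for all }r_0\le r<n.\tag{17}$$

**Step 5: compare the score sums.** By (14)–(16), there is $c_1>0$ such that $D_i'=(\xi_i-\widetilde\xi_i)/\ell+c_1I_i$ satisfies $|D_i'|\le CI_i$ and

$$\mathbb E(D_i'\mid\widetilde{\mathcal G}_{i-1})\le-c_1\mathbb P(I_i=1\mid\widetilde{\mathcal G}_{i-1})\quad\text{on }\mathcal E_{i-1}.$$

Use $e^x\le1+x+x^2$ for $|x|\le1$. For a small constant $\theta>0$, it follows that

$$\exp\Big\{\theta\sum_{r_0<j\le i}D_j'\mathbf 1_{\mathcal E_{j-1}}\Big\}$$

is a supermartingale. By Ville's inequality, the sum stays below $n^{1/(2d)}$ with probability tending to one.

For the earlier times, write $H_i=\sum_{j\le i}I_j$. Counting board points that share a board, and applying (13) at $r_0$, gives

$$\mathbb EH_{r_0}\le Ct(r_0)\le Cn^{\zeta/b}\le Cn^{1/(4d)}.$$

So $H_{r_0}\le n^{1/(2d)}$ with probability tending to one. Together with (14), these bounds show that, with probability tending to one,

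$$S_i\le\widetilde S_i-c_1\ell H_i+Cn^{-1/(2d)}\qquad\text{for all }i\le n.\tag{18}$$

**Step 6: compare the e-processes.** Fix $\eta$. The Euclidean triangle inequality and (14) give $\widetilde A_i\le A_i+C\ell\sqrt{H_i}$.

With probability at least $1-1/n$, we have $\sup_i\widetilde E_i^+(\eta)\le n$. Since $\widetilde A_i\le C\sqrt n$, formula (3) then implies $\widetilde S_i\le\frac12\widetilde A_i\log n$ for all $i\le n$, once $n$ is large. We will use the elementary bound

$$C\ell\sqrt H\log n-\tfrac12c_1\ell H\le C'\ell\log^2n\qquad(H\ge0).\tag{19}$$

From (18), (19), and $A_i\ge1/\eta$, we obtain $S_i\le A_i\log n$. The part of the integral (3) with $\lambda A_i>3\log n$ is consequently at most $\int_{3\log n}^\infty e^{-y^2/6}dy=o(1)$.

On the remaining range, $\lambda\le3\eta\log n$. There, the exponent in (3) exceeds its counterpart for the null stream by at most

$$\lambda\big\{Cn^{-1/(2d)}-c_1\ell H_i+C\ell\sqrt{H_i}\log n+C\ell^2H_i\log n\big\}.$$

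By (19) and $\ell\log^3n\to0$, this is at most a deterministic $o(1)$. Averaging over the finitely many values of $\eta$ shows that, with probability tending to one,

$$E_i^+\le(1+o(1))\widetilde E_i^++o(1)\qquad\text{for all }i\le n.$$

Ville's inequality for $\widetilde E^+$ bounds the rejection probability by $\alpha+o(1)$.

**Step 7: fix the signs.** The probabilities so far average over $\sigma$. Let $\delta_n\to0$ be a positive upper bound on the probability that (17) fails. By averaging, some $\sigma$ satisfies

$$\mathbb P_\sigma\{\max_{i\le n}E_i^+\ge1/\alpha\}+\delta_n^{-1/2}\,\mathbb P_\sigma\{\text{(17) fails}\}\le\alpha+o(1).$$

Taking $(P_n,Q_n)=(P_\sigma,Q_\sigma)$ proves (i) and (iii).

Bounded scores give $S_n=\sum_{i\le n}m_i+O_{\mathbb P}(\sqrt n)$ and $V_n\le Cn$. By (i) and $|m_i|\le C\ell$, we have $S_n\le-cn^{1-1/d}$ with probability tending to one. This proves (ii), because $d\ge3$.

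For the converse, (1) gives $S_n=nW_1(P_n,Q_n)+O_{\mathbb P}(n^{1-1/d})$. Thus $S_n\ge n^{2/3}$ with probability tending to one. Since $V_n\le Cn$, both $T_n$ and (3) diverge. □

## D Proofs of the Optimal Rates

Put $h_j=2^{-j}$. Let $(\phi_{jk})_k$ be the multilinear hat functions on the grid $h_j\mathbb Z^d\cap[0,1]^d$. There are at most $Ch_j^{-d}$ of them, and they are nonnegative and sum to one. Let $\Pi_j$ be interpolation on this grid, with $\Pi_{-1}=0$. In this section, write

$$D_j=\sum_k|(P-Q)\phi_{jk}|.$$

Let $f$ be one-Lipschitz with $f(0)=0$. Then $\mathrm{Lip}(\Pi_jf)\le\sqrt d$ and $\|f-\Pi_jf\|_\infty\le\sqrt d\,h_j$. Since $\Pi_jf-\Pi_{j-1}f=\Pi_j(f-\Pi_{j-1}f)$, every signed measure $\mu$ satisfies

$$|\mu(\Pi_jf-\Pi_{j-1}f)|\le2\sqrt d\,h_j\sum_k|\mu\phi_{jk}|.\tag{20}$$

Consequently, for $-1\le j_0\le J$,

$$W_1(P,Q)\le\sup_f(P-Q)\Pi_{j_0}f+2\sqrt d\sum_{j_0<j\le J}h_jD_j+2\sqrt d\,h_J.\tag{21}$$

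At level $j$, assign each of the $2r$ training observations independently to a node, sending $x$ to node $k$ with probability $\phi_{jk}(x)$. Let $s_k\in\{-1,0,1\}$ be the sign of the $X$ count minus the $Y$ count at node $k$. Set $g_j=\sum_ks_k\phi_{jk}$. Then $|g_j|\le1$ and $\mathrm{Lip}(g_j)\le2\sqrt d/h_j$.

The first inequality below adapts a separation bound of Gerber et al. (2023) to these randomized assignments.

**Lemma D.1.** *For all $P,Q$,*

$$\mathbb E(P-Q)g_j\ge c\min\{D_j,\ rD_j^2h_j^d,\ \sqrt r\,D_j^2h_j^{d/2}\},\qquad\operatorname{Var}\{(P-Q)g_j\}\le16/r.$$

*Proof.* Let $\psi_M(\theta)$ be the expected sign of a sum of $M$ independent signs with mean $\theta\ge0$. The binomial formula gives

$$\psi_{2l+1}'(\theta)=(2l+1)\binom{2l}{l}4^{-l}(1-\theta^2)^l,\qquad\psi_{2l+2}=\psi_{2l+1}.$$

Integrating shows that $\psi_M(\theta)\ge c\min(1,\theta\sqrt M)$.

Put $p_k=P\phi_{jk}$, $q_k=Q\phi_{jk}$, and $x_k=|p_k-q_k|$. Nodes with $x_k=0$ contribute nothing. At any other node, a pair casts a nonzero vote with probability $\beta=p_k+q_k-2p_kq_k$. A nonzero vote has mean $\theta=x_k/\beta$ in the direction of $p_k-q_k$.

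The number of nonzero votes is binomial with mean $r\beta$. By the Paley–Zygmund inequality, it is at least $\max(1,r\beta/2)$ with probability at least $c\min(1,r\beta)$. Treating $r\beta\le1$ and $r\beta>1$ separately gives

$$\mathbb E\,s_k(p_k-q_k)\ge c\,\frac{x_k^2}{x_k+y_k},\qquad y_k=\frac{\sqrt{1+r(p_k+q_k)}}r.$$

By Cauchy–Schwarz, the sum over $k$ is at least $cD_j^2/(D_j+\sum_ky_k)$. Also $\sum_ky_k\le Ch_j^{-d}/r+Ch_j^{-d/2}/\sqrt r$. This proves the first inequality.

Chebyshev's inequality gives $x_k^2\operatorname{Var}(s_k)\le4(p_k+q_k)/r$, and these bounds sum to $8/r$. Multinomial counts are negatively associated. This property is preserved by negating all coordinates, joining independent families, and taking increasing functions of disjoint sets of coordinates (Joag-Dev and Proschan, 1983). Thus distinct $s_k$ have nonpositive covariance. Splitting the nodes into two groups by the sign of $p_k-q_k$ gives the variance bound. □

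In both remaining proofs, $h=h_J$ is the finest mesh and

$$\beta_j=(h/h_j)^{1/6}+h_j^{1/6},\qquad\text{so that}\quad\sum_{j\le J}\beta_j\le C.$$

*Proof of Theorem 3.2.* **Step 1: upper bound.** Choose $N\ge c\epsilon^{-d}$ disjoint pairs of adjacent points in $\epsilon\mathbb Z^d\cap[0,1]^d$. Orient each pair by an independent fair sign. Let $P$ be uniform on the first endpoints and $Q$ on the second, so that $W_1(P,Q)=\epsilon$.

The training data reveal at most $2r$ orientations, and the others remain fair. Under this mixture, every learner therefore satisfies

$$\mathbb E\{(P-Q)\widehat f\mid\text{training data and randomness}\}\le\epsilon\min(1,2r/N).\tag{22}$$

This proves the upper bound.

**Step 2: coarse scales.** Put $x=\min(1,r\epsilon^d)$. Take the smallest $J$ with $2\sqrt d\,h_J\le\epsilon/2$, so $h\asymp\epsilon$. For a large constant $\Lambda$, let $j_0$ be the last level with $h_j\ge\Lambda x^{-3}h$, or $-1$ if there is none.

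Let $F_0$ maximize the empirical contrast over the finite-dimensional compact class $\{\Pi_{j_0}f:\mathrm{Lip}(f)\le1,\ f(0)=0\}$. Let $W_0\ge0$ be the population supremum over this class. By (20), the uniform estimation error has mean at most

$$Cr^{-1/2}\sum_{j\le j_0}h_j^{1-d/2}\le C\Lambda^{-1/2}x\epsilon.$$

Here we used $r\ge x\epsilon^{-d}$ and $d/2-1\ge1/2$. Hence $\mathbb E(P-Q)F_0\ge W_0-C\Lambda^{-1/2}x\epsilon$.

**Step 3: fine scales.** Let $F_1=\sum_{j_0<j\le J}\beta_jh_jg_j$. Its Lipschitz constant is at most $C$, and every term has nonnegative expected drift.

If $W_0<\epsilon/4$, then (21) provides a level $j>j_0$ with $h_jD_j\ge c\beta_j\epsilon$. Lemma D.1 gives

$$\mathbb E(P-Q)F_1\ge c\min\{\beta_j^2\epsilon,\ \beta_j^3r\epsilon^2h_j^{d-1},\ \beta_j^3\sqrt r\,\epsilon^2h_j^{d/2-1}\}\ge c\epsilon\min\{\Lambda^{-1/3}x,\ x,\ \sqrt x\}.$$

The constants do not depend on $\Lambda$. For large $\Lambda$, the error $C\Lambda^{-1/2}x\epsilon$ is less than half of this bound and less than $\epsilon/8$. So, whether or not $W_0<\epsilon/4$, the sum $F_0+F_1$ has expected drift at least $cx\epsilon$. Dividing by a constant makes it one-Lipschitz. □

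*Proof of Theorem 3.3.* **Step 1: necessity in (i).** Suppose that $\epsilon_n\le\epsilon:=C_1n^{-3/(2d+2)}$ along a subsequence. Use the mixture in (22) at spacing $\epsilon$.

Each score then has conditional mean at most $Cn\epsilon^{d+1}=O(n^{-1/2})$, so $\max(S_n,0)=O_{\mathbb P}(\sqrt n)$. Each conditional second moment is at least $\rho^2$, so boundedness gives $V_n\ge n\rho^2/2$ with probability tending to one. Thus $\max(T_n,0)$ is tight under the mixture, which rules out detection.

**Step 2: the rule and its level.** Put $r=\lfloor n/2\rfloor$.

- In case (i), choose a dyadic $h\asymp n^{-3/(2d+2)}$ and set $v=1$.
- In case (ii), choose a dyadic $h\asymp n^{-3/(2d)}$ and set $v=h$.

Use the zero critic for the first $r$ pairs. For all later pairs, use

$$\widehat f=c_0\sum_{j\le J}\beta_j\min(h_j,v)\,g_j.$$

A small constant $c_0$ makes $\widehat f$ one-Lipschitz. All scores are bounded by $Cv$. By Lemma D.1, $(P-Q)\widehat f$ has standard deviation at most $Cv/\sqrt r$.

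Under a null, condition on the training observations and node assignments. All $n$ scores are then independent and symmetric. Conditioning further on their absolute values and applying Hoeffding's inequality gives $\mathbb P(T_n\ge t)\le e^{-t^2/2}$.

**Step 3: power.** Suppose that $W_1(P,Q)\ge\Lambda h$ with $\Lambda\ge4\sqrt d$. By (21) with $j_0=-1$, some level has $D_j\ge c\Lambda\beta_jh/h_j$. Lemma D.1 yields

$$\frac{\sqrt r}v\,\mathbb E(P-Q)\widehat f\ge c\Lambda\,\frac{\min(h_j,v)}v\min\Big\{\frac{\beta_j^2\sqrt r\,h}{h_j},\ \beta_j^3r^{3/2}h^2h_j^{d-2},\ \beta_j^3rh^2h_j^{d/2-2}\Big\}.$$

In case (i), the bound $\beta_j\ge(h/h_j)^{1/6}$ shows that the right side is at least

$$c\Lambda\min\{\sqrt r\,h^{4/3},\ r^{3/2}h^{d+1},\ rh^{d/2+1}\}\ge c\Lambda.$$

In case (ii), use that bound for the middle term and $\beta_j\ge h_j^{1/6}$ for the other two. The right side is at least

$$c\Lambda\min\{\sqrt r\,h,\ r^{3/2}h^d,\ rh^{(d+1)/2}\}\ge c\Lambda.$$

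Both final inequalities use $d\ge3$.

Apply Chebyshev's inequality first to the learned drift, and then to the score sum given the training data. With probability at least $1-C/\Lambda^2$, we obtain $S_n\ge c\Lambda v\sqrt n$. Since $V_n\le Cv^2n$, this gives $T_n\ge c\Lambda$, which proves detection when $\Lambda\to\infty$.

In case (i), the same event and (3) give $E_n^+\ge cn^{-1/2}e^{c\Lambda^2}$. Taking $\Lambda=C\sqrt{\log n}$ with $C$ large proves the monitoring claim after Theorem 3.3. □
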